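# Approximating the positivity radius of the Grassmann distribution and the limits of efficient parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grassmann distribution is a probability distribution only when exponentially many determinants are nonnegative, so it is usually fitted over a subclass on which nonnegativity is guaranteed. We study what such a guarantee costs. The relevant quantity is the positivity radius, which for binary variables is the reciprocal of the sign-real spectral radius. For $n$ variables with a bounded number of categories or levels, we give a randomized algorithm that approximates this radius within any factor $g\ge2$ in time $2^{O(n/g)}$ times a polynomial. The resulting polynomial-time factor $O(n/\log n)$ improves on Rump's factor of order $n$, and its order is optimal under the randomized gap exponential time hypothesis. We also show that, unless $\mathrm{NP}=\mathrm{coNP}$, every polynomial-time parametrization that guarantees nonnegativity misses some binary Grassmann distribution by $n^{1-\varepsilon}$ in Kullback–Leibler divergence, for infinitely many $n$. For the diagonally dominant parametrization, we prove a worst-case loss linear in $n$ without any hypothesis.

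**Keywords:** Grassmann distribution, determinantal point process, P matrix, sign-real spectral radius

## 1 Introduction

Survey answers, diagnoses and genotypes are recorded as categories or ordered levels. A joint model for many such variables is useful only if its probabilities can be computed. The Grassmann distribution [1] meets this requirement by expressing joint, marginal and conditional probabilities as determinants. For binary variables it is a determinantal point process with a real, possibly nonsymmetric kernel [3, 4], and Arai [2] extended it to categorical and ordinal variables. However, the determinants can be negative, and a fitting procedure has to prevent this.

One way is to constrain every cell of the joint table. This requires exponentially many constraints, and the closely related problem of recognizing P-matrices is coNP-complete [5].

Another way is to use a subclass on which nonnegativity is automatic. Examples are matrices with positive semidefinite symmetric part [3] and quotients $BC^{-1}$ of diagonally dominant matrices [1, 2]. In the experiments of [2], the diagonally dominant subclass attained the same likelihood as the full model. Not every P-matrix is such a quotient [6]. However, neither this fact nor coNP-completeness tells us whether some convenient subclass approximates the full model well enough for statistical purposes.

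A quantitative form of the nonnegativity problem has been studied in numerical analysis and robust control. There one asks for the largest cube about the origin on which $\det(I+S\operatorname{diag}x)$ stays nonnegative. The reciprocal of its radius is the sign-real spectral radius [7], which is the structured singular value of a real matrix for nonrepeated real scalar perturbations. It is NP-hard to compute [7, 8], and it has recently been used in hardness results for linear complementarity [9]. Rump [10] showed that the Perron root of $|S|$ approximates it within a factor $(3+2\sqrt2)n$. To our knowledge, no polynomial-time factor $o(n)$ was known. For real structured singular values in general, Toker [11] proved that a factor $n^{1-\varepsilon}$ is NP-hard to achieve. Fu [12] excluded every factor for more general perturbation structures.

In this paper, we obtain the factor $O(n/\log n)$ in randomized polynomial time and show that this order is optimal under the gap exponential time hypothesis. The algorithm rests on a principle that passes from nonnegative marginal tables to a nonnegative joint table. The lower bound uses the cumulative coding of an ordinal variable, as in [2], as a repetition code. We then prove that, unless $\mathrm{NP}=\mathrm{coNP}$, no efficiently parametrized subclass approximates the full model statistically.

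The rest of the paper proceeds as follows. Section 2 defines the positivity radius and proves the positive results. Section 3 proves the lower bounds, and Sec. 4 concludes. Appendix A converts the parameters of [2] to ours, and Appendix B states the results that we quote.

We write $S_{AA'}$ for the submatrix with rows $A$ and columns $A'$, $D_x$ for $\operatorname{diag}x$, and $x^A$ for $\prod_{i\in A}x_i$. The matrix $|S|$ consists of the absolute values of the entries of $S$, and $\operatorname{spr}$ is the ordinary spectral radius. Inputs to algorithms are rational.

## 2 Positivity radius and its approximation

In this section, we first define the positivity radius and prove a balancing inequality. The inequality shows that the diagonally dominant parametrization contains every sufficiently attenuated Grassmann distribution. We then combine it with tests of marginal tables to obtain the algorithm of Proposition 4.

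### 2.1 Definition of the positivity radius

Let $\xi_j\in\{0,\dots,k_j-1\}$, $j=1,\dots,n$, be categorical or ordinal variables with $2\le k_j\le k$. By Appendix A, the structured distribution of [2] can be written as

$$p(\xi)=\frac{\det(I+S_\xi)}{k_1\cdots k_n},\qquad S_\xi=[s_{1,\xi_1},\dots,s_{n,\xi_n}],\qquad \sum_l s_{j,l}=0, \tag{1}$$

with vectors $s_{j,l}\in\mathbb R^n$. We take Eq. (1) as the definition. Its values sum to one by multilinearity. We call the parameter $s$ *valid* if they are all nonnegative.

For $0\le\eta\le1$, replacing $s$ by $\eta s$ amounts to keeping each variable independently with probability $\eta$ and otherwise redrawing it uniformly. We call this *attenuation*. It preserves validity. The *positivity radius* and its reciprocal are

$$r(s)=\sup\{\eta\ge0:\eta s\text{ is valid}\},\qquad \rho(s)=1/r(s).$$

Thus $s$ is valid exactly when $\rho(s)\le1$. A *$g$-approximation* is a number $\hat\rho$ with $\hat\rho\le\rho(s)\le g\hat\rho$.

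For binary variables, let $\sigma_j=2\xi_j-1$, and call $S=[s_{1,1},\dots,s_{n,1}]$ the *kernel*. In the notation of [2], $S=I-2\Sigma$. Equation (1) becomes

$$p_S(\sigma)=2^{-n}\det(I+SD_\sigma)=2^{-n}\sum_A\det S_{AA}\,\sigma^A. \tag{2}$$

Transposition and diagonal similarity leave $p_S$ unchanged. If $S$ is valid, then $\det S_{AA}=E[\sigma^A]\in[-1,1]$, and the marginal distribution on $A$ has kernel $S_{AA}$. Given a value of $\sigma_T$ of positive probability, with $T$ disjoint from $A$, the Schur complement formula gives the conditional kernel

$$S_{AA}-S_{AT}D_{\sigma_T}(I+S_{TT}D_{\sigma_T})^{-1}S_{TA}. \tag{3}$$

The polynomial $\det(I+SD_x)$ is affine in each $x_i$. Hence $\eta S$ is valid exactly when this polynomial is nonnegative on $[-\eta,\eta]^n$, and it is then positive in the interior. It follows that $\rho(S)$ is the largest modulus of a real eigenvalue of any $SD_\sigma$, which is the sign-real spectral radius.

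The general case reduces to the binary case up to a factor $2k$. Let $V$ and $E$ be the matrices whose columns, indexed by $(j,l)$, are $s_{j,l}$ and the unit vector $e_j$, respectively. Put $\tilde S=E^TV$, a matrix of order at most $kn$. Then

$$\rho(s)\le\rho(\tilde S)\le2k\rho(s). \tag{4}$$

To see this, let $K_j$ be the convex hull of the $s_{j,l}$, which contains $0$. Validity of $\eta s$ means that $\det(I+[u_1,\dots,u_n])\ge0$ for all $u_j\in\eta K_j$. Since $\det(I+\tilde SD_x)=\det(I+VD_xE^T)$, validity of $\eta\tilde S$ is the same condition with $K_j$ replaced by $Z_j=\{\sum_lx_ls_{j,l}:|x_l|\le1\}$. Finally, $K_j\subseteq Z_j\subseteq2kK_j$, because $\sum_lx_ls_{j,l}=\sum_l(1+x_l)s_{j,l}$.

### 2.2 Balancing the parameter matrix

A valid kernel can have arbitrarily large entries, as strictly triangular matrices show. We therefore measure its size after diagonal similarity. For $\eta>0$, define

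$$\Phi_\eta(S)=\inf_D\det\bigl(I+\eta^2(DSD^{-1})^T(DSD^{-1})\bigr), \tag{5}$$

where $D$ ranges over positive diagonal matrices.

**Proposition 1.** *Every real $n\times n$ matrix satisfies*

$$\Phi_\eta(S)\le(1+\eta)^n\sum_A\eta^{|A|}(\det S_{AA})^2.$$

*In particular, $\Phi_\eta(S)\le(1+\eta)^{2n}$ when $S$ is valid.*

The proof uses Gurvits's capacity method [13], with the two-variable elimination step of Anari and Oveis Gharan [14].

*Proof.* By the Cauchy–Binet formula,

$$h_n(x,w)\equiv\det(D_w+S^TD_xS)=\sum_{|A|=|A'|}(\det S_{AA'})^2x^Aw^{\{1,\dots,n\}\setminus A'}.$$

Define successively $h_{i-1}=(\eta\partial_{x_i}+\partial_{w_i})h_i|_{x_i=w_i=0}$. These polynomials are affine in each variable and have nonnegative coefficients. They are stable by Theorem A of Appendix B. Only terms with $A=A'$ survive to the end, so $h_0=\sum_A\eta^{|A|}(\det S_{AA})^2$.

For $t\in(0,\infty)^i$, put $G_i(t)=h_i(\eta t,t/\eta)\prod_{j\le i}(\eta/t_j)$. Then $G_n(t)$ is the determinant in Eq. (5) for $D=D_t^{1/2}$.

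Fix $t_1,\dots,t_{i-1}$ and write $h_i=a+bx_i+cw_i+dx_iw_i$. Stability gives $ad\le bc$. Therefore

$$\inf_{t_i>0}\Bigl(\frac{a\eta}{t_i}+b\eta^2+c+d\eta t_i\Bigr)=b\eta^2+c+2\eta\sqrt{ad}\le b\eta^2+c+\eta(b+c)=(1+\eta)(\eta b+c).$$

This says that $\inf_{t_i}G_i\le(1+\eta)G_{i-1}$. Iterating gives the first assertion. The second follows from $|\det S_{AA}|\le1$. ∎

For valid $S$, take $\eta=1/n$ and use $\det(I+M^TM)\ge1+\|M\|_F^2$. We obtain $\operatorname{spr}|S|\le\inf_D\|DSD^{-1}\|_F\le n\sqrt{e^2-1}$. By homogeneity, every real matrix satisfies the following form of Rump's inequality:

$$\rho(S)\le\operatorname{spr}|S|\le2.6\,n\,\rho(S). \tag{6}$$

### 2.3 Diagonally dominant parametrization

Let $R_j$ index the dummy variables of $\xi_j$, and let $\lambda^{(j)}$ be the first row of the parameter matrix $\Lambda-I$ in this block. The extended diagonally dominant parametrization [2, Proposition 2] is $\Lambda-I=BC^{-1}$ with the following conditions in each block.

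- The first row of $B$ and the last row of $C$ are strictly diagonally dominant with positive diagonal entry. For a binary variable, weak dominance of the row of $B$ is allowed.
- Each other row $a$ of $C$ is a positive multiple of $e_a^T-e_{a+1}^T$.
- Each other row $a$ of $B$ equals the first row for a categorical variable, and equals minus row $a-1$ of $C$ for an ordinal variable.

**Proposition 2.** *If $s$ is valid and $0\le\eta\le1/(18k^3n)$, then the distribution with parameter $\eta s$ has an extended diagonally dominant parametrization. For rational $s$ and $\eta$, it can be computed in polynomial time.*

*Proof.* Let $G=|V|E^T$, so that $G_{ij}=\sum_l|s_{j,l}(i)|$. Equations (4) and (6) give $\operatorname{spr}G=\operatorname{spr}|\tilde S|<6k^2n$. Hence $d=(6k^2nI-G)^{-1}\mathbf 1$ is positive, and $Gd<6k^2nd$.

Replace $s_{j,l}(i)$ by $\eta s_{j,l}(i)d_j/d_i$. The new parameter represents the attenuated distribution, and its matrix $G$ has row sums at most $1/(3k)$. In the maximum absolute row sum norm, $(I+S_{\mathbf 0})^{-1}$ now has norm at most $6/5$. The matrix with columns $s_{j,l}-s_{j,0}$, $l\ge1$, has norm at most $1/3$. Equation (13) of Appendix A therefore gives $\|\lambda^{(j)}-\mathbf 1_{R_j}^T\|_1\le2/5$.

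Take $C$ block diagonal, with $1$ on the diagonal and $-1$ on the superdiagonal of each block, and put $B=(\Lambda-I)C$. We have $\mathbf 1_{R_j}^TC=e_{\min R_j}^T$. Thus the first row of $B$ in block $j$ is within $4/5$ of this unit vector in the $\ell^1$ norm, and it is strictly dominant with positive diagonal entry. The conditions on the other rows follow from the structure of $\Lambda-I$. ∎

### 2.4 From marginal tables to the joint table

We next show that information about marginal tables of order $16m$ raises the guaranteed attenuation level to $m/n$.

**Proposition 3.** *Let $S$ be a real $n\times n$ matrix, and let $m$ be an integer with $1\le m\le n/2$. Put $\tau=m/n$ and $\eta=2\tau$. Let $U$ contain each index independently with probability $\tau$. Suppose that*

1. $\Phi_\eta(S)\le e^{4m+1}$,
2. $Q\equiv\sum_{|A|\le16m}\eta^{|A|}(\det S_{AA})^2\le3(1+\eta)^n$,
3. $\Pr(|U|\le16m\text{ and }S_{UU}\text{ is not valid})\le e^{-11m}$.

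*Then $\tau S$ is valid. If $S$ itself is valid, the three quantities are at most $e^{4m}$, $(1+\eta)^n$ and $0$, respectively.*

*Proof.* The last assertion follows from Proposition 1 and Eq. (2). For the first, we show that a truncation of the determinant is positive, and then remove the truncation.

Let $P(x)=\sum_{|A|\le16m}\det S_{AA}\,x^A$. For a fixed sign vector $\sigma$,

$$P(\tau\sigma)=E[X_U],\qquad X_U=\sum_{A\subseteq U,\ |A|\le16m}\det S_{AA}\,\sigma^A.$$

Call $U$ good if $|U|\le16m$ and $S_{UU}$ is valid. For good $U$, the number $X_U$ is a positive multiple of a marginal probability, so it is nonnegative. The empty set is good and contributes $(1-\tau)^n\ge e^{-2m}$ to the expectation.

Since $E[e^{|U|}]\le e^{2m}$, we have $\Pr(|U|>16m)\le e^{-14m}$. Thus $U$ fails to be good with probability at most $2e^{-11m}$. The Cauchy–Schwarz inequality gives

$$E[X_U^2]\le\sum_{|A|\le16m}(\det S_{AA})^2\,E\bigl[2^{|U|}1_{A\subseteq U}\bigr]\le(1+\tau)^nQ\le3e^{3m}.$$

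The sets that are not good therefore contribute at most $\sqrt6\,e^{-4m}\le\frac12e^{-2m}$ in absolute value. Because $P$ is affine in each variable, we conclude that

$$P(x)\ge\tfrac12e^{-2m}\qquad\text{for all }x\in[-\tau,\tau]^n. \tag{7}$$

To remove the truncation, we multiply the values at two opposite points. Fix $\sigma$, and put

$$F(z)=\det(I+zSD_\sigma),\qquad H(z)=F(z)F(-z)-P(z\sigma)P(-z\sigma).$$

The polynomial $H$ is divisible by $z^{16m+1}$. Let $\mu_i$ be the eigenvalues of $SD_\sigma$. They are also the eigenvalues of $DSD^{-1}D_\sigma$, whose singular values are those of $DSD^{-1}$. For complex $z$ with $|z|=\eta$, Theorem B gives

$$|F(z)F(-z)|=\prod_i|1-z^2\mu_i^2|\le\prod_i(1+\eta^2|\mu_i|^2)\le\Phi_\eta(S)\le e^{4m+1}.$$

On the same circle, $|P(\pm z\sigma)|^2\le(1+\eta)^nQ\le3e^{4m}$ by the Cauchy–Schwarz inequality. Hence $|H|\le6e^{4m}$ there. The maximum principle, applied to $H(z)/z^{16m+1}$, yields

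$$|H(z)|\le3e^{4m}2^{-16m}<\tfrac14e^{-4m}\qquad(|z|\le\tau),$$

where we used $12e^8<2^{16}$. Together with Eq. (7), this shows that $F(z)F(-z)>0$ for $0\le z\le\tau$. Since $F(0)=1$, we obtain $F(\tau)>0$. This holds for every $\sigma$, so $\tau S$ is valid. ∎

### 2.5 Approximation algorithm

**Proposition 4.** *Given a rational parameter $s$ and $g\ge2$, a randomized algorithm returns a $g$-approximation of $\rho(s)$ with probability at least $2/3$. Its running time is $2^{O(k^2n/g)}$ times a polynomial in the input length. In particular, for fixed $k$, a factor $O(n/\log n)$ is attained in polynomial time.*

*Proof.* Consider first a binary kernel. We test the three conditions of Proposition 3 in time $2^{O(m)}$ times a polynomial.

*Condition 1.* Write $D=\operatorname{diag}(e^{u_i})$, and let $\phi(u)$ be the logarithm of the determinant in Eq. (5). By the Cauchy–Binet formula, $\phi$ is the logarithm of a nonnegative combination of exponentials of linear functions. It is therefore convex, and its partial derivatives are bounded by $2$.

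We may restrict $u$ to a box of polynomial size. Indeed, if $\phi(u)\le\phi(0)$, then $\eta^2S_{ij}^2e^{2(u_i-u_j)}\le e^{\phi(0)}$. Hence $u_i-u_j\le\Gamma$ whenever $S_{ij}\ne0$, for a number $\Gamma$ polynomial in the input length. Enlarge $\Gamma$ so that $n^2e^{-\Gamma}\max|S_{ij}|\le1/4$.

Sort the $u_i$, and reduce each consecutive gap larger than $\Gamma$ to $\Gamma$. A nonzero entry of $DSD^{-1}$ that changes must have $u_i<u_j$, and it changes by at most $e^{-\Gamma}|S_{ij}|$. The gradient $2M(I+M^TM)^{-1}$ of $\log\det(I+M^TM)$ has operator norm at most one, so $\phi$ changes by at most $1/4$.

We can thus estimate $\inf\phi$ within $1/2$ in polynomial time, by applying the ellipsoid method [15] on $[0,n\Gamma]^n$. We reject if the estimate exceeds $4m+1/2$.

*Condition 2.* For uniform random signs $\sigma$, let $a_j(\sigma)$ be the coefficient of $z^j$ in $\det(I+zSD_\sigma)$. The variable $Y=\sum_{j\le16m}\eta^ja_j(\sigma)^2$ can be computed in polynomial time and has mean $Q$. Theorem C and the triangle inequality give $(EY^2)^{1/2}\le3^{16m}Q$. By Chebyshev's inequality, the average of $100\cdot9^{16m}$ samples is within $Q/2$ of $Q$ with probability at least $0.96$. We reject if this average exceeds $\frac32(1+\eta)^n$.

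*Condition 3.* Draw $\lceil4e^{11m}\rceil$ copies of $U$. For each copy of size at most $16m$, evaluate its marginal table. We reject if a negative entry appears.

A valid kernel is accepted with probability at least $0.96$. If $\rho(S)>n/m$, one of the conditions fails, and the kernel is rejected with probability at least $0.96$. Repetition with majority voting makes the errors exponentially small.

We now convert this test into an approximation. If $|S|$ is nilpotent, return $0$. Otherwise $\operatorname{spr}|S|$ lies between the smallest nonzero $|S_{ij}|$ and $n\max|S_{ij}|$. Equation (6) then leaves polynomially many candidates $\lambda$ for the least power of two that is at least $\rho(S)$. Test $S/\lambda$ for each candidate, with $m=\lceil2n/g\rceil$. With probability at least $2/3$, the least accepted candidate satisfies

$$\lambda/2\le\rho(S)\le(n/m)\lambda\le g\lambda/2,$$

and we return $\lambda/2$. If $m>n/2$, we instead test validity by evaluating all $2^n=2^{O(1+n/g)}$ cells.

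For general $k$ and $g\ge4k$, apply the binary algorithm to $\tilde S$ with factor $g/(2k)$, and use Eq. (4). For $g<4k$, the same search over scales can evaluate all of the at most $k^n$ cells within the stated time. ∎

## 3 Limits of approximation and parametrization

In this section, all variables are binary. We first give two examples whose positivity radii can be calculated. We use them to show that Proposition 4 is optimal, and then to bound the flexibility of arbitrary efficient parametrizations.

### 3.1 Examples of the positivity radius

#### 3.1.1 Bilinear interaction

For an $a\times b$ matrix $M$, let $\nu(M)=\max x^TMy$, where $x$ and $y$ range over sign vectors. Introduce $N=1+a+b$ variables: a hub $h$, one variable $i$ for each row, and one variable $j$ for each column. Let $S^M$ have entries

$$S^M_{hi}=1,\qquad S^M_{ij}=M_{ij},\qquad S^M_{jh}=1,$$

and zeros elsewhere. Every directed cycle of nonzero entries is a triangle through $h$. Hence

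$$\det(I+S^MD_x)=1+x_h\sum_{i,j}M_{ij}x_ix_j,\qquad\rho(S^M)=\nu(M)^{1/3}. \tag{8}$$

The use of $\nu$ as a source of hardness goes back to [7, 8].

Consider a 3-CNF formula with $c$ clauses in which every variable occurs. Assign a sign $x_i$ to each variable, add a reference sign $x_0$, and interpret $x_i\ne x_0$ as true. Represent the literals of a clause by forms $\ell_1,\ell_2,\ell_3$ of the type $\pm x_i$, and put $\ell_0=x_0$. The expression

$$|\ell_0+\ell_1+\ell_2+\ell_3|+\sum_{0\le u<v\le3}|\ell_u-\ell_v|$$

equals $4$ when the clause is violated and $8$ otherwise. Let the columns of $M_0$ be the coefficient vectors of these $7c$ linear forms. Then $M_0$ has integer entries of modulus at most $3$, we have $7c\le N\le12c$, and

$$\nu(M_0)=8c-4\times(\text{minimum number of violated clauses}). \tag{9}$$

#### 3.1.2 Ordinal variables with two extreme levels

If an ordinal variable takes only its lowest and highest levels, all of its cumulative dummy variables are equal. We use this coding to replace each binary variable by $t$ identical copies. Let $T$ be the $t\times t$ matrix with $T_{ab}=\operatorname{sgn}(b-a)$, which also appears as an extremal example in Rump's work. For a kernel $S$ of order $N$, put

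$$S^{[t]}=S\otimes\mathbf 1\mathbf 1^T+I\otimes T.$$

**Proposition 5.** *For $0\le\eta<1$, the kernel $\eta S^{[t]}$ is valid if and only if $\tanh(t\operatorname{artanh}\eta)\,S$ is valid. Consequently, $S^{[t]}$ is valid when $S$ is valid, and otherwise $r(S^{[t]})\le t^{-1}\operatorname{artanh}r(S)$.*

*Proof.* For $x\in(-1,1)^t$, put $P_\pm=\prod_a(1\pm x_a)$. We have

$$\det\bigl(I+(T+u\mathbf 1\mathbf 1^T)D_x\bigr)=\frac{1+u}2P_++\frac{1-u}2P_-,$$

because both sides are affine in $u$ and the matrix is triangular at $u=\pm1$. Comparing coefficients gives

$$\det(I+TD_x)=\frac{P_++P_-}2>0,\qquad \mathbf 1^TD_x(I+TD_x)^{-1}\mathbf 1=\frac{P_+-P_-}{P_++P_-}=\tanh\sum_a\operatorname{artanh}x_a.$$

For $x=(x_{ia})\in(-1,1)^{Nt}$, the matrix determinant lemma now shows that $\det(I+S^{[t]}D_x)$ is a positive multiple of $\det(I+SD_y)$, where $y_i=\tanh\sum_a\operatorname{artanh}x_{ia}$. As $x$ ranges over the cube of radius $\eta$, the vector $y$ ranges over the cube of radius $\tanh(t\operatorname{artanh}\eta)$. This proves the equivalence. The consequences follow by letting $\eta\to1$ and by using $\eta\le\operatorname{artanh}\eta$. ∎

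### 3.2 Optimality of the algorithm

We use two standard hypotheses in their randomized forms. The exponential time hypothesis (ETH) [16] asserts that, for some $\delta>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $c$ clauses in time $O(2^{\delta c})$. Gap-ETH [17, 18] asserts the same under the promise that, for some fixed $\gamma>0$, either the formula is satisfiable or every assignment violates at least $\gamma c$ clauses.

**Proposition 6.** *The following statements hold for approximating $\rho(S)$ on rational $n\times n$ matrices.*

*(a) For every $\varepsilon\in(0,1)$, a factor $n^{1-\varepsilon}$ is NP-hard to achieve.*

*(b) Under ETH, no randomized polynomial-time algorithm achieves a factor $o(n/(\log n\log\log n))$.*

*(c) Under Gap-ETH, no randomized polynomial-time algorithm achieves a factor $o(n/\log n)$. Moreover, for fixed $0<\alpha<1$, none achieves the factor $n^\alpha$ in time $2^{o(n^{1-\alpha})}$ times a polynomial.*

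Part (a) is a bound of the type found by Toker [11]. Part (c) matches Proposition 4.

*Proof.* Suppose that the formula is satisfiable or that every assignment violates at least $\gamma c$ clauses, where $0<\gamma\le1$ is rational. This always holds with $\gamma=1/c$. Put $M=M_0/((8-4\gamma)c)$ and $S=(S^M)^{[t]}$, of order $n=Nt$.

By Eqs. (8) and (9), $S^M$ is valid in the unsatisfiable case. In the satisfiable case, $r(S^M)=(1-\gamma/2)^{1/3}\le1-\gamma/6$. Proposition 5 gives

$$\rho(S)\le1\quad\text{if unsatisfiable},\qquad \rho(S)\ge\frac{2t}{\log(12/\gamma)}\quad\text{if satisfiable}. \tag{10}$$

For (a), take $\gamma=1/c$, and let $t$ be a sufficiently large fixed power of $N$.

For the polynomial-time assertions in (b) and (c), take $t=2^{\lceil\beta c\rceil}$. Choose the constant $\beta>0$ so small that constructing $S$ and running the supposed algorithm take time $O(2^{\delta c})$. Then $\log n=\Theta(c)$ and $t=\Theta(n/\log n)$. The gap in Eq. (10) is $\Omega(n/(\log n\log\log n))$ for $\gamma=1/c$, and it is $\Omega(n/\log n)$ for constant $\gamma$. The algorithm would distinguish the two cases, contrary to the respective hypothesis.

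Finally, keep $\gamma$ constant and take $t=\lceil(KN^\alpha)^{1/(1-\alpha)}\rceil$ with a large constant $K$. The gap exceeds $n^\alpha$, while $n^{1-\alpha}=O(c)$. This proves the last assertion. ∎

The same lower bounds hold for the componentwise distance to singularity [8, 10]. Indeed, $r(S)$ is that distance for $\left[\begin{smallmatrix}I&S\\0&I\end{smallmatrix}\right]$ when only the diagonal of the lower left block is perturbed, with unit weights.

### 3.3 Representational flexibility of efficient parametrizations

An *efficient parametrization* is an algorithm that takes $n$ and a bit string $\theta$ of length polynomial in $n$, runs in time polynomial in $n$, and always returns a valid rational $n\times n$ kernel. We write $\mathcal M_n$ for the resulting set of distributions.

This definition covers the parametrizations of [1–3] at any polynomial precision, with inadmissible strings sent to the zero kernel. It also covers every class defined by an efficiently checkable certificate of validity, since $\theta$ may contain the certificate.

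A negative entry of Eq. (2) can be exponentially small. Thus closeness to a probability distribution does not by itself imply validity. The next proposition shows that, for our example, closeness to a valid *Grassmann* distribution nearly does.

**Proposition 7.** *There is an absolute constant $K$ with the following property. Let $S^M$ have order $N$, with $N^{-3}\le|M_{ij}|\le1$ for all $i,j$. If the principal minors of order at most four of some valid kernel $S'$ are within $N^{-K}$ of those of $S^M$, then $\nu(M)\le1+N^{-3}$.*

*Proof.* Put $\delta=N^{-K}$. In this proof, $O_*(u)$ denotes a quantity bounded in modulus by $u$ times a fixed power of $N$ that does not depend on $K$.

For a set $A$ with $|A|\le4$, consider the sum of the products of entries around all directed cycles with vertex set $A$. Inverting the cycle expansion of the determinant expresses this sum as a fixed polynomial in the principal minors on subsets of $A$. For $S'$, the sum is therefore $M_{ij}+O_*(\delta)$ when $A=\{h,i,j\}$, and $O_*(\delta)$ otherwise. In particular, diagonal entries and products around two-cycles are $O_*(\delta)$. Each individual cycle product of length at most four is bounded by an absolute constant, by Eq. (6) applied to the valid kernel $S'_{AA}$.

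We first determine the orientation of the triangles. Put

$$\alpha_{ij}=S'_{hi}S'_{ij}S'_{jh},\qquad\beta_{ij}=S'_{hj}S'_{ji}S'_{ih}.$$

Their sum is $M_{ij}+O_*(\delta)$, and their product is $O_*(\delta^3)$. One of them is thus $O_*(\delta)$. The other, which we call large, is $M_{ij}+O_*(\delta)$.

For $j\ne j'$, we have

$$\alpha_{ij}\beta_{ij'}=(S'_{hi}S'_{ih})(S'_{ij}S'_{jh}S'_{hj'}S'_{j'i})=O_*(\delta).$$

For sufficiently large $K$, the two factors on the left cannot both be large. The same argument applies to $\alpha_{ij}\beta_{i'j}$ with $i\ne i'$. Hence, after transposing $S'$ if necessary, every $\alpha_{ij}$ is large.

Use diagonal similarity to set $S'_{hi}=S'_{jh}=1$. Then $S'_{ij}=M_{ij}+O_*(\delta)$, and the two-cycles show that $S'_{ih}$, $S'_{hj}$ and $S'_{ji}$ are $O_*(\delta)$. The cycles $h\to i\to i'\to j\to h$ and $h\to i\to j\to j'\to h$ show that the remaining entries are $O_*(1)$.

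Four of the six cycles on $\{h,i,i',j\}$ contain $S'_{ih}$ or $S'_{i'h}$. The other two consequently satisfy

$$S'_{ii'}S'_{i'j}+S'_{i'i}S'_{ij}=O_*(\delta).$$

The product of these two terms is also $O_*(\delta)$, because it contains a two-cycle. Hence $S'_{ii'}=O_*(\sqrt\delta)$. The set $\{h,i,j,j'\}$ gives the same bound for $S'_{jj'}$. We have shown that $\|S'-S^M\|=O_*(\sqrt\delta)$.

It remains to compare determinants. Let $L$ be $S^M$ with row $h$ set to zero, and let $W=I+LD_\sigma$. Since $(LD_\sigma)^3=0$, we have $\det W=1$ and $\|W^{-1}\|=O_*(1)$. Thus

$$W^{-1}(I+S^MD_\sigma)=I+R,\qquad W^{-1}(I+S'D_\sigma)=I+R+\Delta,$$

where $R$ has rank one, $\|R\|=O_*(1)$, and $\|\Delta\|=O_*(\sqrt\delta)\le1/N$ for large $K$. Along the segment between these matrices, all singular values except the largest are at most $1+1/N$. The adjugate therefore has norm $O_*(1)$, and the two determinants differ by $O_*(\sqrt\delta)$.

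Validity of $S'$ and Eq. (8) now give $\nu(M)\le1+O_*(\sqrt\delta)$. A sufficiently large integer $K$ gives the claim. ∎

We compare distributions by their affinity $\operatorname{aff}(p,p')=\sum_\sigma\sqrt{p(\sigma)p'(\sigma)}$. The Kullback–Leibler divergence in either direction is at least $-2\log\operatorname{aff}(p,p')$, and the total variation distance is at least $1-\operatorname{aff}(p,p')$.

If $p'$ is a distribution on $t$ blocks, summing from the last block to the first gives

$$\operatorname{aff}(p^{\otimes t},p')\le\prod_{b=1}^t\max_{\sigma_{<b}}\operatorname{aff}\bigl(p,p'_b(\cdot\mid\sigma_{<b})\bigr). \tag{11}$$

Here $p'_b$ is the conditional distribution of block $b$, and the maximum is over values of the preceding blocks that have positive probability.

**Proposition 8.** *Assume $\mathrm{NP}\ne\mathrm{coNP}$. For every efficient parametrization and every $\varepsilon\in(0,1)$, each of the following holds for infinitely many $n$.*

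*(a) There are a valid kernel $S$ and a number $0<\eta\le n^{-1+\varepsilon}$ such that $p_{\eta S}\notin\mathcal M_n$. The number $\eta$ and the entries of $S$ are fractions whose numerators and denominators have modulus at most $n$.*

*(b) There is a strictly positive Grassmann distribution $p$ on $n$ binary variables such that $\operatorname{aff}(p,p')\le\exp(-n^{1-\varepsilon})$ for every $p'\in\mathcal M_n$.*

*Proof.* We show that the failure of either assertion gives polynomial-size certificates for all sufficiently large unsatisfiable 3-CNF formulas. This would imply $\mathrm{NP}=\mathrm{coNP}$.

For (a), use the kernel in Eq. (10) with $\gamma=1/c$, and put $\eta=\lceil\log(12c)\rceil/t$. If $t$ is a sufficiently large fixed power of $N$, then $\eta\le n^{-1+\varepsilon}$ and the fractions have the stated size. A certificate is a string $\theta$ whose kernel has the same principal minors as $\eta S$. Theorem D checks this in polynomial time.

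If the formula is unsatisfiable, then $S$ is valid, and the failure of (a) supplies a certificate. If it is satisfiable, then $\rho(\eta S)\ge2$, so no certificate exists.

For (b), let $M_0$ have size $a\times b$, and put

$$M=\frac{M_0+(2ab)^{-1}\mathbf 1\mathbf 1^T}{8c-2}.$$

Then $N^{-3}\le|M_{ij}|\le1$. By Eq. (9), $\nu(M)<1$ for an unsatisfiable formula, and $\nu(M)>1+N^{-3}$ for a satisfiable one. Let $\delta=N^{-K}$ as in Proposition 7. Choose $t$ to be a sufficiently large fixed power of $N$, so that $n=Nt$ satisfies $(1-\delta^2/8)^t\le\exp(-n^{1-\varepsilon})$.

Divide the $n$ variables into $t$ blocks of size $N$. A certificate consists of $\theta$, a block, and values of the preceding blocks. The verifier checks that these values have positive probability and computes the conditional kernel by Eq. (3). It accepts if the principal minors of order at most four are within $\delta$ of those of $S^M$. The conditional kernel is valid, so Proposition 7 excludes acceptance for a satisfiable formula.

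For an unsatisfiable formula, $p=(p_{S^M})^{\otimes t}$ is a strictly positive Grassmann distribution with a block diagonal kernel. The failure of (b) and Eq. (11) supply a conditional block distribution whose affinity with $p_{S^M}$ exceeds $1-\delta^2/8$. Their total variation distance is at most $\sqrt{1-\operatorname{aff}^2}\le\delta/2$. Their moments, which are the principal minors, differ by at most $\delta$. Hence a certificate exists. ∎

Part (a) shows that, under this hypothesis, no efficient parametrization improves the power of $n$ in Proposition 2. Part (b) shows that some of the omitted distributions are statistically far from every retained one.

### 3.4 The case of diagonal dominance

For the diagonally dominant parametrization, we can dispense with the hypothesis and obtain a linear loss.

**Proposition 9.** *Let $H$ be a symmetric Hadamard matrix of order $8$, and let $p=p_{H/3}$. There is a constant $\kappa>0$ such that, for every $t$, each diagonally dominant Grassmann distribution $p'$ on $8t$ binary variables satisfies $\operatorname{aff}(p^{\otimes t},p')\le e^{-\kappa t}$.*

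*Proof.* The kernel $H/3$ is valid because its operator norm is less than one. By continuity, it suffices to consider strictly dominant $B$ and $C$.

For such a pair, a probability is proportional to the determinant whose $i$th row comes from $B$ if $\xi_i=1$ and from $C$ otherwise. Conditioning on $\xi_i$ or summing it out fixes this row to be $B_i$, $C_i$ or $B_i+C_i$. Elimination with this pivot preserves strict dominance and positive diagonal entries in the other rows. The class is therefore closed under both operations. By Eq. (11), it remains to show that $p$ is not a limit of its members on eight variables.

The kernel of a member is $S=(B-C)(B+C)^{-1}$. If $S$ is invertible, dominance gives

$$\operatorname{tr}(B+C)=\operatorname{tr}\bigl(S^{-1}(B-C)\bigr)\le2\max_{i,j}|(S^{-1})_{ij}|\,\operatorname{tr}(B+C).$$

Thus some entry of $S^{-1}$ has modulus at least $1/2$. This class of kernels is invariant under diagonal similarity, as we see by replacing $B$ and $C$ by $DB\operatorname{sgn}D$ and $DC\operatorname{sgn}D$.

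Suppose that a sequence of members converges to $p$. Their principal minors converge to those of $H/3$. Use diagonal similarity to make the off-diagonal entries of the first row equal to those of $H/3$. The diagonal and the first column then converge. For each triangle $\{1,i,j\}$, the sum and product of its two directed cycle products converge to $2u$ and $u^2$, where $u=H_{1i}H_{ij}H_{j1}/27$. Both cycle products therefore converge to $u$, and the kernels converge to $H/3$.

However, every entry of $(H/3)^{-1}=3H/8$ has modulus $3/8<1/2$. This is a contradiction. ∎

## 4 Conclusion

We gave a randomized algorithm that approximates the positivity radius within a factor $g$ in time $2^{O(n/g)}$ times a polynomial, for a bounded number of categories or levels. Under Gap-ETH, the best polynomial-time factor for the sign-real spectral radius has exactly the order $n/\log n$. Unless $\mathrm{NP}=\mathrm{coNP}$, every efficient parametrization that guarantees nonnegativity has an almost linear worst-case loss in expected log-likelihood, for infinitely many $n$. For diagonal dominance, a linear loss holds unconditionally, so the agreement observed in [2] does not extend to all distributions in the model.

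These are worst-case statements, and they do not measure the loss on a particular dataset. The constants in our algorithm are too large for practical use. We do not know whether the algorithm can be made deterministic with the same running time, or whether the loss $n^{1-\varepsilon}$ in Proposition 8 can be replaced by a linear one.

## Appendix A Conversion of the structured parametrization

In [2], the probability of a dummy vector whose ones occupy the set $A$ is $\det(\Lambda-I)_{AA}/\det\Lambda$. Index the dummy variables by $(j,l)$ with $1\le l<k_j$.

For a categorical variable, the value $l\ge1$ activates only $(j,l)$, and all rows of $\Lambda-I$ in block $j$ equal $\lambda^{(j)}$. For an ordinal variable, it activates $(j,1),\dots,(j,l)$. The first row is then $\lambda^{(j)}$, and row $(j,l)$ is $-e_{(j,l-1)}^T$ for $l\ge2$. The value $0$ activates nothing.

Define vectors in $\mathbb R^n$ by $w_{j,0}=e_j$ and $w_{j,l}(i)=\lambda^{(i)}_{(j,l)}$. For an ordinal value $l\ge1$, move column $(j,l)$ to the front of its block in the minor, and expand along rows $(j,2),\dots,(j,l)$. Each of these two operations contributes $(-1)^{l-1}$. For either coding, the minor thus equals $\det[w_{1,\xi_1},\dots,w_{n,\xi_n}]$.

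An inadmissible dummy vector gives two equal rows or a zero row. Since $\det\Lambda$ is the sum of all principal minors of $\Lambda-I$, we obtain

$$p(\xi)=\frac{\det[w_{1,\xi_1},\dots,w_{n,\xi_n}]}{\det W},\qquad W=\Bigl[\sum_lw_{1,l},\dots,\sum_lw_{n,l}\Bigr]. \tag{12}$$

This is Eq. (1) with $s_{j,l}=k_jW^{-1}w_{j,l}-e_j$. Conversely, whenever $p(\mathbf 0)\ne0$, Eq. (1) takes the form (12) with

$$w_{j,l}=e_j+(I+S_{\mathbf 0})^{-1}(s_{j,l}-s_{j,0}). \tag{13}$$

## Appendix B Quoted results

A real polynomial is called stable if it is identically zero or has no zero with all variables in the open upper half-plane.

**Theorem A** (see [19]). *If $P_1,\dots,P_r$ are real positive semidefinite matrices, then $\det(\sum_iz_iP_i)$ is stable. Stability is preserved by substituting real values for variables and by differentiation in a direction with nonnegative coordinates. If $a+bx+cw+dxw$ is stable, then $ad\le bc$.*

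**Theorem B** (a case of Weyl's majorant theorem [20]). *A real square matrix $M$ with eigenvalues $\mu_i$ satisfies $\prod_i(1+|\mu_i|^2)\le\det(I+M^TM)$.*

**Theorem C** (Bonami's inequality [21]). *A real polynomial $X$ of degree at most $j$ in independent uniform signs satisfies $E[X^4]\le9^j(E[X^2])^2$.*

**Theorem D** ([22]). *Whether two rational square matrices have equal corresponding principal minors can be decided in deterministic polynomial time.*

## References

1. Arai, T.: Multivariate binary probability distribution in the Grassmann formalism. Phys. Rev. E 103, 062104 (2021)
2. Arai, T.: A structured parametrization of the Grassmann distribution for categorical and ordinal variables. arXiv:2304.00617
3. Gartrell, M., Brunel, V.-E., Dohmatob, E., Krichene, S.: Learning nonsymmetric determinantal point processes. NeurIPS (2019)
4. Gouriéroux, C., Lu, Y.: Identification and estimation of nonsymmetric determinantal point processes. arXiv:2610.14520 (2026)
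5. Coxson, G.E.: The P-matrix problem is co-NP-complete. Math. Program. 64, 173–178 (1994)
6. Morris, W.D., Namiki, M.: Good hidden P-matrix sandwiches. Linear Algebra Appl. 426, 325–341 (2007)
7. Rump, S.M.: Theorems of Perron–Frobenius type for matrices without sign restrictions. Linear Algebra Appl. 266, 1–42 (1997)
8. Poljak, S., Rohn, J.: Checking robust nonsingularity is NP-hard. Math. Control Signals Systems 6, 1–9 (1993)
9. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
10. Rump, S.M.: Ill-conditioned matrices are componentwise near to singularity. SIAM Rev. 41, 102–112 (1999)
11. Toker, O.: On the conservatism of upper bound tests for structured singular value analysis. IEEE Conference on Decision and Control (1996)
12. Fu, M.: The real structured singular value is hardly approximable. IEEE Trans. Automat. Control 42, 1286–1288 (1997)
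13. Gurvits, L.: Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. Electron. J. Combin. 15, R66 (2008)
14. Anari, N., Oveis Gharan, S.: A generalization of permanent inequalities and applications in counting and optimization. STOC (2017)
15. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
16. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. System Sci. 63, 512–530 (2001)
17. Dinur, I.: Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128 (2016)
18. Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. ICALP (2017)
19. Wagner, D.G.: Multivariate stable polynomials: theory and applications. Bull. Amer. Math. Soc. 48, 53–84 (2011)
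20. Bhatia, R.: Matrix Analysis. Springer (1997)
21. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
22. Chatterjee, A., Ghosh, S., Gurjar, R., Raj, R.: Characterizing and testing principal minor equivalence of matrices. STOC (2025)
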